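\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bc}{(b/c)^*_{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{How Many Agents Need Self-Interaction for Cooperation to Evolve in Networked Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-interaction, modeled by a self-loop that enters both an agent's payoff and its strategy update, can promote cooperation when a whole population adopts it. In this paper, we ask how many agents have to adopt it. We study the donation game with averaged payoffs, death-birth updating, weak selection, and a uniformly placed mutant on a connected unweighted network of $N\geq3$ agents. The positions and weights of the loops may be chosen freely. On every regular network, whatever its degree, $\lfloor (N-1)/(2r-1)\rfloor+2$ loops suffice for cooperation to be favored at the benefit-to-cost ratio $r>1$. The complete graph shows that this number is optimal up to three agents. On an arbitrary network, $m\geq2$ loops can reduce the critical ratio to $O(N/m)$, which is the optimal order in the worst case. One sufficiently heavy loop makes the critical ratio finite wherever it is placed, except at the hub of a star. Finally, a set of agents can bring the critical ratio arbitrarily close to one if and only if it contains a block (biconnected component or bridge) of the network.
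\end{abstract}

\begin{IEEEkeywords}
Evolutionary Games, Networked Systems, Self-interaction, Coalescing Random Walks, Effective Resistance
\end{IEEEkeywords}

\section{Introduction}
Cooperators pay for benefits that others enjoy, yet they are common in biological and social systems. Population structure is one explanation~\cite{nowak2006five}. When agents meet and imitate only their neighbors, cooperators form clusters and receive much of the help that they give~\cite{nowak1992,lieberman2005}.

The strength of this effect is measured by the critical benefit-to-cost ratio, above which a single cooperator takes over more often than a neutral mutant. Under death-birth updating and weak selection, it is close to the degree $k$ on large sparse regular networks~\cite{ohtsuki2006}. On a regular network with $N$ agents it diverges as $k$ approaches $N/2$, and for larger degrees no benefit is high enough~\cite{taylor2007}. Well-connected populations therefore need an additional mechanism.

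Zeng, Feng, and Szolnoki~\cite{zeng2025} studied such a mechanism, the \emph{self-interaction landscape}, which assigns a weighted self-loop to each agent. They computed the critical ratio of a regular graph in which all agents carry the same loop, and showed that heavy loops restore cooperation even in dense graphs. On the star they found that loops on all the leaves help, whereas a loop on the hub alone leads to spite. These results suggest that self-interaction must be widespread to be useful. An intervention, however, usually reaches only part of a population. We therefore ask: \emph{how many agents must self-interact for cooperation to be favored at a given ratio $b/c=r$, and which ones?}

To our knowledge, this question has not been studied. Its difficulty is that loops on a subset of agents destroy the symmetry on which explicit solutions rely, even when the graph is regular. Our results hold in the model of~\cite{zeng2025} (averaged payoffs, death-birth updating, weak selection, and a uniformly placed mutant) on connected unweighted networks with $N\geq3$. Loop weights are finite but otherwise unrestricted. Our contributions are the following.
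\begin{enumerate}
\item We prove that on every regular network, $\lfloor (N-1)/(2r-1)\rfloor+2$ self-interacting agents suffice for any $r>1$. The complete graph needs at least this number minus three. We also give a placement rule and an explicit bound for every finite loop weight.
\item We prove that on every network, regular or not, $m\geq2$ agents can achieve a critical ratio $O(N/m)$ with an absolute constant. The order is optimal in the worst case. We do not determine the best constant for irregular networks.
\item We settle the two extremes of the problem. Any single agent other than the hub of a star can make the critical ratio finite. A set of agents can bring it arbitrarily close to $1$ exactly when the set contains a block of the network.
\end{enumerate}

Sec.~\ref{sec:lit} reviews earlier work, and Sec.~\ref{sec:model} defines the model and the problem. Sec.~\ref{sec:thm} states the theorems, and Sec.~\ref{sec:ex} applies them to examples. Sec.~\ref{sec:con} concludes with open questions. The proofs are in the appendices.

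\section{Literature Review}\label{sec:lit}
The rule $b/c>k$~\cite{ohtsuki2006} has the finite-population form $b/c>(N-2)/(N/k-2)$ for regular graphs with $N>2k$~\cite{taylor2007,chen2013}. Allen \emph{et al.}~\cite{allen2017} expressed the critical ratio of any weighted graph, with or without loops, through coalescence times. They showed that a positive critical ratio exceeds $1$, and that it approaches $1$ when every agent has one very strong partner. Their formula is our starting point.

Self-interaction already appears in the early spatial games~\cite{nowak1992}, and loops are essential in constructions of strong amplifiers of constant selection~\cite{pavlogiannis2018}. Its effect on the critical ratio was computed for homogeneous populations in~\cite{wang2023}. The closest work to ours is~\cite{zeng2025}, which solves regular graphs with identical loops and three star-like families with one loop weight per degree class, and treats other networks numerically.

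Other forms of heterogeneity among agents have also been examined. Meng \emph{et al.}~\cite{meng2023} showed that slowly updating hubs promote cooperation by aligning their neighbors, and optimized the update rates numerically. A related effect of hubs that rely on personal information is reported in~\cite{wang2026}. In~\cite{xiong2026}, a single agent that compares its payoff with others is shown to shift the critical ratio. Committed cooperators were studied in~\cite{masuda2012}. Unlike them, a self-interacting agent has no built-in preference for either strategy. Choosing a limited number of vertices to promote fixation has been considered for constant selection~\cite{brendborg2022}.

For birth-death updating on loopless graphs, Chowdhury~\cite{chowdhury2026a} showed that edge weights can bring the critical ratio arbitrarily close to $1$ on every graph with at least six vertices and a spanning path. The required weight contrasts and times on small graphs are analyzed in~\cite{chowdhury2026b}. His construction uses two rarely replaced sites that align their own followers, and he observed that followers shared between the two sites raise the threshold. The same picture underlies our Thm.~\ref{thm:block}. Our problem differs in the update rule, in keeping all edges fixed, and in counting the agents that are modified.

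Our main tool draws on the potential method for meeting times of reversible random walks, due to Aldous~\cite{aldous1991} and to Coppersmith, Tetali, and Winkler~\cite{coppersmith1993}. We write the potential in terms of effective resistances and combine it with the time reversal of successive meetings.

\section{Evolutionary Dynamics with Sparse Self-interaction Landscapes}\label{sec:model}
In this section, we recall the model of~\cite{zeng2025} and define the number of agents that cooperation requires.

\subsection{The Network Structures and Landscapes}
Throughout, $\G=(\V,\mathcal{E})$ is a connected simple graph with $N\geq3$ vertices. We write $i\sim j$ for adjacency and $k_i$ for the degree of $i$. The smallest, mean, and largest degrees are $k_{\min}$, $\langle k\rangle$, and $k_{\max}$, and $K=\sum_i k_i$.

A \emph{landscape} is a vector $\mathcal{L}=(\ell_i)_{i\in\V}$ of nonnegative loop weights. The agents with $\ell_i>0$ are \emph{self-interacting} and form its \emph{support}. Put $w_{ii}=\ell_i$, $w_{ij}=1$ if $i\sim j$, and $w_{ij}=0$ otherwise. Let
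\begin{equation}
w_i=k_i+\ell_i,\qquad W=\sum_i w_i,\qquad p_{ij}=\frac{w_{ij}}{w_i},\qquad \pi_i=\frac{w_i}{W}.
\end{equation}
The $n$-step transition probabilities of the random walk $(p_{ij})$ are $p^{(n)}_{ij}$. For a set $S\subseteq\V$ we write $U=\V\setminus S$, and for a vector $y$ we write $y(S)=\sum_{i\in S}y_i$.

Let $R_{ij}$ be the effective resistance between $i$ and $j$ when every edge is a unit resistor. It is a metric on $\V$~\cite{klein1993} and does not depend on $\mathcal{L}$. A \emph{block} of $\G$ is the vertex set of a maximal $2$-connected subgraph or of a bridge. Every edge lies in exactly one block.

\subsection{Evolutionary Dynamics and the Number of Self-interacting Agents}
Agent $i$ cooperates ($s_i=1$) or defects ($s_i=0$). For $b,c>0$, its payoff is $f_i=-cs_i+b\sum_jp_{ij}s_j$ and its fitness is $F_i=\exp(\delta f_i)$. At each step, a uniformly chosen agent $i$ adopts the strategy of $j$ with probability proportional to $w_{ij}F_j$, where $j=i$ is allowed. A loop thus makes an agent slower to change and returns part of its donation to it. If $bp_{ii}>c$, cooperation is directly profitable for that agent. Agents without a loop face the original dilemma.

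Let $\rho_C$ be the fixation probability of one cooperator placed uniformly at random among defectors. Cooperation is \emph{favored} if $d\rho_C/d\delta>0$ at $\delta=0$. The landscape is always fixed before this weak-selection limit is taken. We denote by $\bc$ the critical ratio above which cooperation is favored. If no positive ratio favors cooperation, which includes the spite regime of~\cite{zeng2025}, we set $\bc=+\infty$.

\begin{Definition}
For $S\subseteq\V$, let $r(S)$ be the infimum of $\bc$ over all landscapes whose support is contained in $S$. For an integer $0\leq m\leq N$ and a ratio $r>1$, let
\begin{equation}
r_m=\min_{|S|=m}r(S),\qquad M(r)=\min\{m:\ r_m<r\}.
\end{equation}
\end{Definition}

Hence $M(r)$ is the least number of loops with which some landscape favors cooperation at $b/c=r$. Thm.~\ref{thm:block} shows that it is well defined.

\section{Condition for Cooperation with Few Self-interacting Agents}\label{sec:thm}
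In this section, we bound $r_m$ and $M(r)$, first for regular graphs and then for all graphs. We begin with the known expression for the critical ratio. The coalescence times are the unique solution of $\eta_{ii}=0$ and
\begin{equation}\label{eq:rec0}
\eta_{ij}=1+\frac12\sum_{u}(p_{iu}\eta_{uj}+p_{ju}\eta_{iu}),\qquad i\neq j.
\end{equation}
Put $\eta^{(n)}=\sum_{i,j}\pi_ip^{(n)}_{ij}\eta_{ij}$ and $y_i=\pi_i(1+\sum_jp_{ij}\eta_{ij})>0$.

\begin{Lemma}[Allen \emph{et al.}~\cite{allen2017}]\label{lem:allen}
For every landscape, $\rho_C=\frac1N+\frac{\delta}{2N}(bB-cA)+O(\delta^2)$, where
\begin{equation}\label{eq:AB}
A=\eta^{(2)}=\sum_iy_i(1+p_{ii})-2,\qquad
B=\eta^{(3)}-\eta^{(1)}=\sum_iy_i\bigl(p_{ii}+p^{(2)}_{ii}\bigr)-2.
\end{equation}
\end{Lemma}

We have $A>0$ because $N\geq3$, and
\begin{equation}\label{eq:gap}
A-B=\sum_iy_i\bigl(1-p^{(2)}_{ii}\bigr)\geq0.
\end{equation}
Therefore $\bc=A/B\geq1$ if $B>0$, and $\bc=+\infty$ otherwise.

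The number $y_i$ is the weight of agent $i$ in the condition for cooperation. Loops are most useful where $y_i$ is large, but adding a loop changes all of these weights. The next lemma describes how they are distributed.

\begin{Lemma}\label{lem:flow}
For any landscape, let $z_i=\sum_j\pi_jR_{ij}$. There are numbers $\gamma_{ij}=\gamma_{ji}\geq0$, depending on the landscape, such that
\begin{equation}\label{eq:flow}
w_i(y_i-1)=\sum_{j\neq i}\gamma_{ij}(z_j-z_i)\qquad\text{for all } i\in\V.
\end{equation}
In particular, call $S$ \emph{central} if $z_i\leq z_j$ for all $i\in S$ and $j\in U$. For a central set there is $\Phi\geq0$ with
\begin{equation}\label{eq:Phi}
\sum_{i\in S}w_i(y_i-1)=\Phi,\qquad \sum_{j\in U}w_j(y_j-1)=-\Phi.
\end{equation}
\end{Lemma}

Appx.~\ref{app:A} contains the proof. In words, weight flows from electrically remote agents to central ones. We should therefore choose a support that is central for the landscape that it carries. On regular graphs this leads to our main result.

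\begin{Theorem}\label{thm:regular}
Let $\G$ be regular of degree $k$.

(a) Fix $1\leq m\leq N$ and $\ell>0$, and put $L=k+\ell$ and $p=\ell/L$. Place loops of weight $\ell$ on $m$ agents so that $\sum_{i,j}\pi_i\pi_jR_{ij}$ cannot be decreased by moving one loop to an agent that has none. Then
\begin{equation}\label{eq:finite}
\bc\leq\frac{N+mp-2}{m\,(p+p^2+k/L^2)+(N-m)/L-2}
\end{equation}
whenever the denominator is positive.

(b) For $2\leq m\leq N$ and $r>1$,
\begin{equation}\label{eq:upper}
r_m\leq\frac{N+m-2}{2m-2},\qquad M(r)\leq\left\lfloor\frac{N-1}{2r-1}\right\rfloor+2.
\end{equation}

(c) If $\G$ is the complete graph, then for $0\leq m\leq N$ and $r>1$,
\begin{equation}\label{eq:lower}
r_m\geq\frac{N+m+2}{2m+3},\qquad M(r)\geq\left\lfloor\frac{N-1}{2r-1}\right\rfloor-1.
\end{equation}
\end{Theorem}

We prove Thm.~\ref{thm:regular} in Appx.~\ref{app:B}. For $m=N$, Eq.~\eqref{eq:finite} is an equality and is the formula of~\cite[Thm.~1(a)]{zeng2025}. For $m<N$, no symmetry, sparsity, or expansion is assumed. Part (c) covers all landscapes, including those with unequal loops. Thus, for fixed $r$ and $N\to\infty$, the hardest regular network needs a fraction $1/(2r-1)+O(1/N)$ of its agents. A particular network may need fewer.

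By the commute-time identity~\cite{chandra1996}, $\frac W2\sum_{i,j}\pi_i\pi_jR_{ij}$ is Kemeny's constant, the mean time for the walk to reach a target drawn from $\pi$. The rule in (a) is to minimize this time locally, which requires no coalescence times.

We next drop the assumption of regularity.

\begin{Theorem}\label{thm:general}
For every graph $\G$ and $2\leq m\leq N$, we have

(a) $\displaystyle r_m\leq1+\frac{N\langle k\rangle/k_{\min}-m}{2(m-1)}$,

(b) $\displaystyle r_m\leq\frac{75N}{m}+38$.
\end{Theorem}

The proof is in Appx.~\ref{app:C}. Part (a) reduces to Eq.~\eqref{eq:upper} on regular graphs. It uses the $m$ agents with the smallest total mutual resistance. Part (b) instead spreads the loops over the network, and it needs no control of the degrees. We have not optimized its constants. Together with Eq.~\eqref{eq:lower}, it shows that the largest value of $r_m$ over all networks of size $N$ lies between $\frac27N/m$ and $113N/m$.

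These bounds on $r_m$ require two agents. The following theorem treats a single one.

\begin{Theorem}\label{thm:one}
Let only agent $v$ carry a loop, of weight $\ell$, and let $e_v$ be the number of edges not incident to $v$.

(a) If $e_v\geq1$, then $\bc$ is finite for all sufficiently large $\ell$, and
\begin{equation}
\lim_{\ell\to\infty}\bc\leq\max\left\{k_{\max},\ \frac72+\frac{k_v}{e_v}\right\}.
\end{equation}

(b) If $e_v=0$, that is, if $v$ is the hub of a star, then $\bc=+\infty$ for every $\ell$.

(c) If $\G$ is regular with $k\geq4$ and $N\geq6$, then for every $v$ and every $b/c>k$, cooperation is favored for all sufficiently large $\ell$.
\end{Theorem}

See Appx.~\ref{app:D} for the proof. Part (b) is known~\cite[Thm.~2(b)]{zeng2025}, and part (a) shows that it is the only exception among all networks and positions. By (c), one agent restores the sufficiency of $b/c>k$ on these finite regular networks, including the dense ones on which cooperation is otherwise impossible.

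Finally, we determine which agents can support every donation with $b>c$.

\begin{Theorem}\label{thm:block}
For every graph $\G$, we have

(a) $r(S)=1$ if and only if $S$ contains a block of $\G$,

(b) if the smallest block has $n_0$ vertices, then $M(r)\leq n_0$ for all $r>1$, with equality when $r$ is sufficiently close to $1$ (depending on $\G$).
\end{Theorem}

Appx.~\ref{app:E} gives the proof. Two agents suffice for every $r>1$ on any network with a bridge, and so on any network with a leaf. On a $2$-connected network, leaving out even one agent keeps the critical ratio away from $1$, however the remaining loops are tuned.

\section{Examples and Analysis}\label{sec:ex}
The values in this section are obtained from the theorems and their proofs. No simulations are used.

\subsection{Regular Networks}
Tab.~\ref{tab:count} solves the bounds on $r_m$ in Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} for $m$ when $N=1000$. Loops of the order of the degree already give most of the effect. With $m=100$ and $\ell=9k$, Eq.~\eqref{eq:finite} gives $\bc\leq1088/169<6.5$ for every degree, and this bound tends to $1098/198\approx5.5$ as $\ell\to\infty$. Without loops, the critical ratio is $124.75$ for $k=100$, and cooperation is never favored for $k\geq500$.

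\begin{table}[h]
\centering
\caption{Numbers of self-interacting agents for $N=1000$}\label{tab:count}
\begin{tabular}{lccccc}
\toprule
Benefit-to-cost ratio $r$ & 2 & 3 & 5 & 10 & 50\\
\midrule
Sufficient on every regular network & 335 & 201 & 113 & 54 & 12\\
Necessary on the complete graph & 333 & 199 & 110 & 52 & 9\\
\bottomrule
\end{tabular}
\end{table}

The periodic hexagonal, square, and triangular lattices used in~\cite{zeng2025} are $2$-connected. By Thm.~\ref{thm:block}, they need all their agents when $r$ is close enough to $1$.

\subsection{Stars and Hub-hub Joined Stars}
On a star, the hub alone cannot support cooperation, but any one leaf can. The hub together with one leaf can support it at every $r>1$. On two stars joined by their hubs, the endpoints of any edge can do the same.

\subsection{Ceiling Fans}
A ceiling fan consists of triangles that share a hub $v$. Its blocks are the triangles, so exactly three agents are needed when $r$ is close to $1$. If only the hub has a loop and $\ell\to\infty$, then $\eta_{iv}\to4$ for each non-hub vertex $i$, and $\eta_{ij}\to3$ for adjacent non-hub vertices. Eq.~\eqref{eq:onelimit} then gives $\bc\to16/5$ for every size, in agreement with the corresponding limit of~\cite[Thm.~4(a)]{zeng2025}.

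\section{Conclusions and Outlooks}\label{sec:con}
We have counted the agents that must self-interact for weak selection to favor cooperation under death-birth updating, when loop weights can be chosen freely. One agent, other than the hub of a star, makes cooperation possible. About $N/(2r-1)$ agents make it favored at ratio $r$ on any regular network, and the complete graph needs that many. A whole block is necessary and sufficient to approach the ratio $1$.

Three questions remain open. (i) Does $M(r)\leq N/(2r-1)+O(1)$ hold on all networks? Lem.~\ref{lem:flow} controls $\sum_{j\in U}k_jy_j$, whereas the critical ratio involves $\sum_{j\in U}y_j$. This is why our sharp bound is restricted to regular graphs. (ii) Heavy loops slow the dynamics. What is the best trade-off among the number of loops, the critical ratio, and the fixation time? (iii) How hard is it to compute $M(r)$ for a given network and ratio?

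\appendices
\section{Proof for Lem.~\ref{lem:flow} and Some Useful Estimates}\label{app:A}
Consider the \emph{pair chain} on $\V\times\V$, in which at each step one of two walkers is chosen with probability $1/2$ and moves according to $(p_{ij})$. It is irreducible and reversible with respect to the weights $w_iw_j$, and $\eta_{ij}$ is its expected hitting time of the diagonal. Eq.~\eqref{eq:rec0} is equivalent to
\begin{equation}\label{eq:rec}
\frac1{w_i}\sum_{u\sim i}(\eta_{ij}-\eta_{uj})+\frac1{w_j}\sum_{u\sim j}(\eta_{ij}-\eta_{iu})=2,\qquad i\neq j.
\end{equation}

\subsection{Proof of the Lemma}
Let $\Lambda$ be the Laplacian matrix of $\G$ and $\Gamma$ its pseudoinverse. Then $(\Lambda\Gamma)_{ij}=\one_{i=j}-1/N$ and $R_{ij}=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$~\cite{klein1993}. With $a_i=\sum_{u\sim i}(\Gamma_{uu}-\Gamma_{ii})-2/N$, it follows that
\begin{equation}
\sum_{u\sim i}(R_{uj}-R_{ij})=a_i+2\cdot\one_{i=j},\qquad \sum_{u\sim i}(z_u-z_i)=a_i+2\pi_i.
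\end{equation}
Hence the symmetric function $\Psi_{ij}=\frac W2(R_{ij}-z_i-z_j)$ satisfies
\begin{equation}\label{eq:Psi}
\sum_{u\sim i}(\Psi_{uj}-\Psi_{ij})=W\one_{i=j}-w_i.
\end{equation}
In particular, $\Psi$ solves Eq.~\eqref{eq:rec}, with diagonal values $\Psi_{ii}=-Wz_i$.

Let $h^x_{ij}=h^x_{ji}$ be the probability that the pair chain started at $(i,j)$ first hits the diagonal at $(x,x)$. Then $h^x$ solves Eq.~\eqref{eq:rec} with right-hand side $0$. Moreover, $h^x_{ii}=\one_{i=x}$ and $\sum_xh^x_{ij}=1$. By uniqueness,
\begin{equation}\label{eq:rep}
\eta_{ij}=\Psi_{ij}+W\sum_xh^x_{ij}z_x.
\end{equation}
Define
\begin{equation}\label{eq:I}
I_i=\sum_{u\sim i}\eta_{ui},\qquad\text{so that}\qquad Wy_i=w_i+I_i.
\end{equation}
Writing $I_i=\sum_{u\sim i}(\eta_{ui}-\eta_{ii})$ and using Eqs.~\eqref{eq:Psi} and~\eqref{eq:rep}, we get
\begin{equation}
I_i=W-w_i+W\sum_{u\sim i}\sum_xh^x_{ui}(z_x-z_i).
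\end{equation}
This is Eq.~\eqref{eq:flow} with $\gamma_{ix}=w_i\sum_{u\sim i}h^x_{ui}\geq0$.

For $x\neq i$, the number $\gamma_{ix}/w_i^2$ is the probability that the pair chain started at $(i,i)$ makes its next visit to the diagonal at $(x,x)$. These two states have reversible weights $w_i^2$ and $w_x^2$. Reversing each such path therefore gives $\gamma_{ix}=\gamma_{xi}$.

Finally, sum Eq.~\eqref{eq:flow} over $S$ and over $U$. The terms internal to each set cancel by symmetry. This gives Eq.~\eqref{eq:Phi} with $\Phi=\sum_{i\in S,j\in U}\gamma_{ij}(z_j-z_i)$, which is nonnegative if $S$ is central. $\hfill\blacksquare$

\subsection{Estimates for Arbitrary Landscapes}
Run coalescing walks from all vertices in continuous time, each at rate $1/2$. The time $T_{ij}$ at which the walks from $i$ and $j$ merge has mean $\eta_{ij}$, and $T_{iu}\leq\max\{T_{ij},T_{ju}\}$. Hence $\eta$ satisfies the triangle inequality. Summing along a path shows that $\eta_{ij}\leq I(\V)$ for all $i,j$.

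Suppose that $\ell_j=0$ and $i\neq j$. In Eq.~\eqref{eq:rec}, use $\eta_{uj}\geq0$ in the first sum and $\eta_{iu}\geq\eta_{ju}-\eta_{ij}$ in the second. This gives
\begin{equation}\label{eq:harnack}
\frac{I_j}{k_j}+2\leq\Bigl(2+\frac{k_i}{w_i}\Bigr)\eta_{ij}.
\end{equation}

The two-step return probability is
\begin{equation}\label{eq:p2}
p^{(2)}_{ii}=p_{ii}^2+\frac1{w_i}\sum_{j\sim i}\frac1{w_j}.
\end{equation}
Thus $\sum_iw_ip_{ii}=W-K$ and $\sum_iw_ip^{(2)}_{ii}=W-2K+\sum_ik_i(k_i+1)/w_i$. Substituting Eq.~\eqref{eq:I} into Eq.~\eqref{eq:AB}, we obtain
\begin{equation}\label{eq:WAB}
\begin{aligned}
WA&=\sum_iI_i(1+p_{ii})-K,\\
WB&=\sum_iI_i\bigl(p_{ii}+p^{(2)}_{ii}\bigr)-3K+\sum_i\frac{k_i(k_i+1)}{w_i}.
\end{aligned}
\end{equation}
The last sum lies between $0$ and $K+N\leq2K$.

\subsection{The Limit of Heavy Loops}\label{app:heavy}
Let $|S|\geq2$. For $L>k_{\max}$, let $\mathcal{L}(S,L)$ be the landscape with $\ell_i=L-k_i$ on $S$ and $\ell_j=0$ on $U$. For distinct $i,j\in S$, Eq.~\eqref{eq:rec} gives $\eta_{ij}\geq L/k_{\max}$. Hence $I(\V)\to\infty$ as $L\to\infty$.

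Along a subsequence, all the ratios $\eta_{ij}/I(\V)\in[0,1]$ converge to limits $\bar\eta_{ij}$. Put $\bar I_i=\sum_{u\sim i}\bar\eta_{ui}$, so that $\bar I(\V)=1$, and
\begin{equation}\label{eq:q}
q_j=\frac1{k_j}\sum_{u\sim j,\ u\in U}\frac1{k_u}\quad(j\in U),\qquad \bar Q=\sum_{j\in U}q_j\bar I_j.
\end{equation}
Both $p_{ii}$ and $p^{(2)}_{ii}$ tend to $1$ on $S$, while $p_{jj}=0$ and $p^{(2)}_{jj}\to q_j$ on $U$. Dividing Eq.~\eqref{eq:WAB} by $I(\V)$ therefore yields
\begin{equation}\label{eq:heavy}
r(S)\leq\frac{1+\bar I(S)}{2\bar I(S)+\bar Q}
\end{equation}
whenever the denominator is positive.

\section{Proof for Thm.~\ref{thm:regular}: Regular Graphs}\label{app:B}
We begin with (a). A placement with the stated property exists, since a global minimizer has it. Let $S$ be its support and $\varepsilon=\ell/W$. Moving a loop from $i\in S$ to $j\in U$ transfers mass $\varepsilon$ from $\pi_i$ to $\pi_j$. This changes $\sum_{u,x}\pi_u\pi_xR_{ux}$ by
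\begin{equation}
2\varepsilon(z_j-z_i)-2\varepsilon^2R_{ij}.
\end{equation}
The change is nonnegative by assumption, so $z_j\geq z_i$ and $S$ is central. By Lem.~\ref{lem:flow}, there is $\Phi\geq0$ with
\begin{equation}
y(S)=m+\frac\Phi L,\qquad y(U)=N-m-\frac\Phi k.
\end{equation}
Since $1/L=(1-p)/k$, Eq.~\eqref{eq:AB} gives
\begin{equation}
A=(1+p)y(S)+y(U)-2=N+mp-2-\frac{p^2\Phi}{k}\leq N+mp-2.
\end{equation}
Put $\beta=p+p^2+k/L^2$. All $w_j$ are at most $L$, so by Eq.~\eqref{eq:p2} the quantity $p_{ii}+p^{(2)}_{ii}$ is at least $\beta$ on $S$ and at least $1/L$ on $U$. Hence
\begin{equation}
B\geq\beta y(S)+\frac{y(U)}L-2=m\beta+\frac{N-m}L-2+\frac\Phi L\Bigl(\beta-\frac1k\Bigr).
\end{equation}
A connected regular graph with $N\geq3$ has $k\geq2$, so $\beta-1/k=p+p^2-p(2-p)/k\geq0$. Dropping the last term proves Eq.~\eqref{eq:finite}.

For (b), let $m\geq2$ and $\ell\to\infty$. The right-hand side of Eq.~\eqref{eq:finite} tends to $(N+m-2)/(2m-2)$, which bounds $r_m$. This number is smaller than $r$ exactly when $(2r-1)(m-1)>N-1$. The integer $m=\lfloor(N-1)/(2r-1)\rfloor+2$ satisfies this inequality, and $2\leq m\leq N$ because $r>1$.

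For (c), let $k=N-1$. If $m=0$, then $y_i=1$ for all $i$ by Eq.~\eqref{eq:flow}, so $B=N/k-2<0$ and $r_0=+\infty$. If $m=N$, the claimed bound on $r_m$ is below $1$ and holds trivially. Now let $1\leq m\leq N-1$, and take any landscape supported in a set $S$ of size $m$. On the complete graph, $\sum_{u\sim i}(\eta_{ij}-\eta_{uj})=N\eta_{ij}-I_j$, so Eq.~\eqref{eq:rec} becomes
\begin{equation}\label{eq:complete}
N\eta_{ij}=\frac{2w_iw_j+w_iI_i+w_jI_j}{w_i+w_j},\qquad i\neq j.
\end{equation}
By symmetry, $I_i$ takes a common value $X$ on $U$. Fix $i\in U$. For $j\in U\setminus\{i\}$, Eq.~\eqref{eq:complete} gives $N\eta_{ij}\geq X$. For $j\in S$, it gives $N\eta_{ij}\geq p_{jj}I_j$, because $w_j/(w_j+k)\geq1-k/w_j=p_{jj}$. Summing over $j\neq i$, we find $NX\geq(N-m-1)X+\sum_{j\in S}p_{jj}I_j$, that is,
\begin{equation}\label{eq:share}
\sum_{j\in S}p_{jj}I_j\leq(m+1)X.
\end{equation}
Let
\begin{equation}
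\theta=\frac{2(m+1)+(N-m)/k}{2(m+1)+(N-m)}\in[1/k,1].
\end{equation}
By Eq.~\eqref{eq:p2}, $p^{(2)}_{jj}\leq p_{jj}^2+(1-p_{jj})/k$. Hence $p_{jj}+p^{(2)}_{jj}-\theta(1+p_{jj})$ is at most $1/k-\theta$ on $U$. Using $1/k\leq\theta$ and $p_{jj}^2\leq p_{jj}$, it is at most $2(1-\theta)p_{jj}$ on $S$. The terms of Eq.~\eqref{eq:WAB} that do not involve $I$ contribute at most $-K+\theta K\leq0$ to $W(B-\theta A)$. With Eq.~\eqref{eq:share}, we conclude that
\begin{equation}
W(B-\theta A)\leq X\bigl[2(m+1)(1-\theta)-(N-m)(\theta-1/k)\bigr]=0.
\end{equation}
Thus $\bc\geq1/\theta\geq(N+m+2)/(2m+3)$, where the last step uses $N-m\leq k$.

If $r_m<r$, this bound gives $N+m+2<r(2m+3)$, or $m>\frac{N+1/2}{2r-1}-\frac32$. Since $m$ is an integer, $m\geq\lfloor(N-1)/(2r-1)\rfloor-1$. $\hfill\blacksquare$

\section{Proof for Thm.~\ref{thm:general}: Arbitrary Graphs}\label{app:C}
For (a), choose $S$ of size $m$ minimizing $\sum_{i,j\in S}R_{ij}$, and use the landscape $\mathcal{L}(S,L)$ with $L\geq K$. Let $i\in S$ and $j\in U$. Replacing $i$ by $j$ does not decrease the sum, so $\sum_{u\in S}(R_{ju}-R_{iu})\geq R_{ij}$. For $u\in U$, the triangle inequality gives $R_{ju}-R_{iu}\geq-R_{ij}$. Therefore
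\begin{equation}
W(z_j-z_i)\geq(L-K)R_{ij}\geq0,
\end{equation}
and $S$ is central. Lem.~\ref{lem:flow} gives $y(S)\geq m$ and
\begin{equation}
k_{\min}\,y(U)\leq\sum_{j\in U}k_jy_j\leq\sum_{j\in U}k_j\leq K-mk_{\min}.
\end{equation}
Put $p=1-k_{\max}/L$. On $S$ we have $p_{ii}\geq p$ and $p^{(2)}_{ii}\geq p^2$. By Eqs.~\eqref{eq:AB} and~\eqref{eq:gap},
\begin{equation}
A-B\leq y(U)+(1-p^2)y(S),\qquad B\geq\Bigl(p+p^2-\frac2m\Bigr)y(S).
\end{equation}
For large $L$ the last bracket is positive, and
\begin{equation}
\bc-1\leq\frac{(K/k_{\min}-m)/m+1-p^2}{p+p^2-2/m}.
\end{equation}
Letting $L\to\infty$ proves (a).

For (b), we first construct the support. Let $n=\lceil3N/m\rceil\geq3$. For $S\subseteq\V$ and $j\in\V$, let $X_j$ be the number of neighbors of $j$ in $S$, and define the deficit $d_j=\max\{\lceil k_j/n\rceil-X_j,0\}$. Choose $S$ to minimize
\begin{equation}\label{eq:potential}
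|S|+\frac1n\sum_{j\in\V}d_j.
\end{equation}
To bound the minimum, consider a random set that contains each vertex independently with probability $2/n$. Since $\lceil t\rceil\leq2^t$ for all real $t$, we have
\begin{equation}
\mathbb{E}\,d_j\leq\mathbb{E}\,2^{k_j/n-X_j}=2^{k_j/n}(1-1/n)^{k_j}\leq1.
\end{equation}
The mean of Eq.~\eqref{eq:potential} is then at most $3N/n\leq m$, so the minimizer has $|S|\leq m$. Moreover,
\begin{equation}\label{eq:property}
\text{every vertex outside $S$ has at most $n$ neighbors with positive deficit,}
\end{equation}
since otherwise adding that vertex to $S$ would decrease Eq.~\eqref{eq:potential}. Enlarging $S$ preserves this property, so we may assume that $|S|=m\geq2$.

We now take the limit of Appx.~\ref{app:heavy} for this set. By Eq.~\eqref{eq:harnack}, every $j\in U$ satisfies
\begin{equation}\label{eq:hlimit}
\bar I_j/k_j\leq2\bar\eta_{ij}\quad(i\in S),\qquad \bar I_j/k_j\leq3\bar\eta_{ij}\quad(i\neq j).
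\end{equation}
Split $U$ into
\begin{equation}
U_0=\{j\in U:d_j=0\},\quad U_1=\{j\in U:d_j>0,\ k_j\geq2n\},\quad U_2=\{j\in U:d_j>0,\ k_j<2n\}.
\end{equation}
Let $T=S\cup U_0$. For $t=1,2$, let $J_t$ be the sum of $\bar\eta_{ij}$ over the edges between $T$ and $U_t$. Then $J_1+J_2\leq\bar I(T)$.

A vertex $j\in U_0$ has at least $k_j/n$ neighbors in $S$. Summing the first inequality of Eq.~\eqref{eq:hlimit} over these neighbors and over $j$ gives $\bar I(U_0)\leq2n\bar I(S)$. Hence
\begin{equation}\label{eq:U0}
\bar I(T)\leq(2n+1)\bar I(S).
\end{equation}
By Eq.~\eqref{eq:property}, a vertex $j\in U_1$ has at least $k_j-n\geq k_j/2$ neighbors in $T$. The second inequality of Eq.~\eqref{eq:hlimit} then gives
\begin{equation}\label{eq:U1}
\bar I(U_1)\leq6J_1.
\end{equation}
For $j\in U_2$, write $\bar I_j=\sum_{i\sim j}\bar I_j/k_j$. The terms with $i\in U_2$ sum to at most $2nq_j\bar I_j$, because $1\leq2n/k_i$ for these $i$. Each other term is at most $3\bar\eta_{ij}$. Therefore
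\begin{equation}\label{eq:U2}
\bar I(U_2)\leq2n\bar Q+3J_2+3\bar I(U_1).
\end{equation}
Eqs.~\eqref{eq:U1} and~\eqref{eq:U2} imply
\begin{equation}
1=\bar I(\V)\leq\bar I(T)+24J_1+3J_2+2n\bar Q\leq25\bar I(T)+2n\bar Q.
\end{equation}
With Eq.~\eqref{eq:U0}, we obtain
\begin{equation}
1+\bar I(S)\leq(50n+26)\bar I(S)+2n\bar Q\leq(25n+13)\bigl(2\bar I(S)+\bar Q\bigr).
\end{equation}
The denominator in Eq.~\eqref{eq:heavy} is thus positive, and $r(S)\leq25n+13\leq75N/m+38$. $\hfill\blacksquare$

\section{Proof for Thm.~\ref{thm:one}: A Single Agent}\label{app:D}
For (a), let $U=\V\setminus\{v\}$. As $\ell\to\infty$, the walk converges to the simple random walk absorbed at $v$. In the limiting pair chain, the diagonal is still reachable from every state, because both walkers can reach $v$. The limit of the linear system in Eq.~\eqref{eq:rec0} is therefore nonsingular, and the coalescence times converge to finite limits. In this part of the proof, $\eta_{ij}$ and $I_i$ denote these limits.

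For $i\in U$ and $j=v$, Eq.~\eqref{eq:rec} becomes $\sum_{u\sim i}(\eta_{iv}-\eta_{uv})=2k_i$. When we sum over $i\in U$, the edges inside $U$ cancel. Since $\sum_{i\in U}k_i=2e_v+k_v$, we get
\begin{equation}
I_v=4e_v+2k_v.
\end{equation}
Define $q_j$ as in Eq.~\eqref{eq:q}, and put $Q=\sum_{j\in U}q_jI_j\geq0$. Using $K=2e_v+2k_v$ in Eq.~\eqref{eq:WAB}, we find
\begin{equation}\label{eq:onelimit}
\lim WA=I(U)+6e_v+2k_v,\qquad \lim WB=Q+4e_v+N-1-k_v\geq Q+4e_v.
\end{equation}
If $e_v\geq1$, it follows that $B>0$ for all large $\ell$.

For $j\in U$ we have $k_{\max}q_j\geq1-\one_{j\sim v}/k_j$. Also, Eq.~\eqref{eq:harnack} with $i=v$ gives $I_j/k_j\leq2\eta_{vj}-2$ in the limit. Hence
\begin{equation}
I(U)\leq k_{\max}Q+\sum_{j\sim v}\frac{I_j}{k_j}\leq k_{\max}Q+2I_v-2k_v=k_{\max}Q+8e_v+2k_v.
\end{equation}
Combining this with Eq.~\eqref{eq:onelimit} yields
\begin{equation}
\lim_{\ell\to\infty}\bc\leq\frac{k_{\max}Q+14e_v+4k_v}{Q+4e_v}\leq\max\Bigl\{k_{\max},\ \frac72+\frac{k_v}{e_v}\Bigr\}.
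\end{equation}

For completeness we also prove (b). Summing Eq.~\eqref{eq:flow} over $\V$ gives $\sum_i\pi_iy_i=1$, so $B=\sum_iy_i(p_{ii}+p^{(2)}_{ii}-2\pi_i)$. By reversibility, each bracket is a nonnegative combination of the numbers $\lambda(1+\lambda)$, where $\lambda\neq1$ runs over the eigenvalues of $(p_{ij})$. For a star with a loop only at the hub, this matrix has rank $2$ and trace $p_{vv}$. Those eigenvalues are therefore $0$ and $p_{vv}-1$. Both lie in $[-1,0]$, so $B\leq0$.

For (c), a regular graph has $k_v/e_v=2/(N-2)$, which is at most $1/2$ when $N\geq6$. For $k\geq4$, the maximum in (a) then equals $k$. $\hfill\blacksquare$

\section{Proof for Thm.~\ref{thm:block}: Blocks}\label{app:E}
We first show that a block suffices. Since $r(S)\geq1$ and $r(S)$ cannot increase when $S$ grows, we may assume that $S$ is itself a block. Take the limit of Appx.~\ref{app:heavy}, and let $D$ be a connected component of $\G-S$, if there is one. Exactly one vertex $a\in S$ has a neighbor in $D$. Indeed, there is at least one by connectedness, and a path through $D$ between two such vertices would give a larger $2$-connected subgraph.

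Divide Eq.~\eqref{eq:rec} by $I(\V)$ and pass to the limit for distinct $i,j\in D\cup\{a\}$. The result says that $\bar\eta$ is harmonic off the diagonal for the pair of walks on $D\cup\{a\}$ that are absorbed at $a$. It vanishes on the diagonal, which is reachable from every state. By the maximum principle, $\bar\eta$ vanishes on all pairs in $D\cup\{a\}$. Thus $\bar I(U)=0$ and $\bar I(S)=1$, and Eq.~\eqref{eq:heavy} gives $r(S)=1$.

Conversely, suppose that a sequence of landscapes supported in $S$ satisfies $B/A\to1$. The loops may grow at different rates. Pass to a subsequence along which the ordering of the weights $w_i$ is fixed and all ratios $\eta_{ij}/I(\V)$ converge. Denote the limits by $\bar\eta_{ij}$ and define $\bar I_i$ as before. Then $\bar\eta$ satisfies the triangle inequality, and $\bar I(\V)=1$. Eqs.~\eqref{eq:gap}, \eqref{eq:I}, and~\eqref{eq:WAB} give
\begin{equation}
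\sum_iI_i\bigl(1-p^{(2)}_{ii}\bigr)\leq W(A-B)\leq2\Bigl(1-\frac BA\Bigr)I(\V).
\end{equation}
Consequently,
\begin{equation}\label{eq:return}
\bar I_i>0\quad\Longrightarrow\quad p^{(2)}_{ii}\to1.
\end{equation}

We claim that $\bar I_x=0$ for every $x\notin S$. Otherwise, $p^{(2)}_{xx}=k_x^{-1}\sum_{j\sim x}w_j^{-1}\to1$. Since $w_j\geq k_j\geq1$, every neighbor $j$ of $x$ is then a leaf with $\ell_j\to0$. So $\G$ is a star with hub $x$, and $p^{(2)}_{jj}\to1/(N-1)<1$ for every leaf. By Eq.~\eqref{eq:return}, $\bar\eta_{jx}=\bar I_j=0$ for every leaf, which contradicts $\bar I_x>0$.

Because $\bar I(\V)=1$, some edge $\{u,v\}$ has $\bar\eta_{uv}>0$. Let $H$ be its block. We show that $H\subseteq S$. Suppose that $x\in H\setminus S$, and put $Z=\{i:\bar\eta_{ix}=0\}$. By the claim, $Z$ contains $x$ and all its neighbors, so it contains at least two vertices of $H$. By the triangle inequality, $\bar\eta$ vanishes on $Z\times Z$, so $Z$ omits $u$ or $v$. In particular $|H|\geq3$, and $H$ induces a $2$-connected subgraph.

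Let $a$ be a vertex of $Z$ with the largest weight $w_a$. For $i\in Z\setminus\{a\}$, multiply Eq.~\eqref{eq:rec} for the pair $(i,a)$ by $w_i$. Using $\eta\geq0$ and $w_i\leq w_a$, we obtain
\begin{equation}
\sum_{j\sim i}\eta_{ja}\leq\Bigl(k_i+k_a\frac{w_i}{w_a}\Bigr)\eta_{ia}\leq(k_i+k_a)\eta_{ia}.
\end{equation}
Dividing by $I(\V)$ and passing to the limit gives $\bar\eta_{ja}=0$ for all $j\sim i$. Hence all neighbors of $i$ lie in $Z$, and no edge joins $Z\setminus\{a\}$ to $\V\setminus Z$. Both of these sets meet $H$, so $H\setminus\{a\}$ is disconnected. This contradicts $2$-connectedness and proves (a).

By (a), $r_{n_0}=1$, so $M(r)\leq n_0$ for all $r>1$. Each of the finitely many sets of size $n_0-1$ has $r(S)>1$, so $r_{n_0-1}>1$. Thus $M(r)=n_0$ whenever $1<r\leq r_{n_0-1}$, which proves (b). $\hfill\blacksquare$

\end{document}
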